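\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\rS}{\mathrm S}
\newcommand{\rP}{\mathrm P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\dev}{\mathfrak d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Joint Contraction for\\
Personalized Federated Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

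\begin{document}
\maketitle

\begin{abstract}
\textsc{PerFeCT-VAR} estimates the shared low-rank, shared sparse and
personalized sparse parts of a family of vector autoregressions. Fan,
Zhang, Li and Wang proved that its three errors contract jointly, up to
statistical and approximation terms. We give a short, self-contained proof
of the full quantitative form of their theorem. One self-normalized
Gaussian inequality supplies every probabilistic estimate, one calculation
gives the contraction of all three blocks, and one counting argument covers
both thresholding rules. Approximate diversity is handled by sorting. The
proof also removes a term $N\log N$ from the statistical error and a
condition-number factor from the approximation error.
\end{abstract}

\noindent\textit{Keywords}: Federated learning, hard thresholding, scaled
gradient descent, self-normalization, vector autoregression.

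\section{Introduction}

Related organizations often record the same $p$ time series and wish to
learn their dynamics together without exchanging raw data. For $N$ such
clients, \citet{fan2026} take a first-order vector autoregression with
transition matrices
\[
 A_i=\underbrace{LR^\top}_{\text{shared, low rank}}
 +\underbrace{S_0}_{\text{shared, sparse}}
 +\underbrace{S_i}_{\text{personalized, sparse}}.
\]
They assume \emph{personalization diversity}: at any one coordinate, few of
the $S_i$ are large. Their algorithm, \textsc{PerFeCT-VAR}, updates the three
blocks simultaneously. Their main result (Theorem~1, stated in full as
Theorem~C.2) is that, near the truth, the vector of the three squared errors
obeys $e^{(l+1)}\le\Theta e^{(l)}+f$ with $\rho(\Theta)<1$. The entries of
$\Theta$ and $f$ are explicit, and they show when the shared blocks attain
the accuracy of the pooled sample.

Two difficulties make the original proof long. The first is the
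\emph{empirical interaction between shared and personalized errors}. It
must be controlled uniformly over a class whose dimension $d$ includes the
sparsities of all clients. The Hanson--Wright inequality and a net give the
required bound when every client has at least $d$ observations, which is far
more than the theorem assumes. The original proof therefore uses decoupling
and Gaussian comparison. The second is that \emph{the blocks have different
geometries}. Each is analyzed separately. Under approximate diversity the
analysis is run against a surrogate target and then converted back.

This paper simplifies the proof in three ways.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{One probabilistic inequality.}
The inner product of two arbitrarily correlated Gaussian vectors has a
sub-Gaussian tail once it is normalized by the observed and expected size of
one of them (Lemma~\ref{lem:gauss}). The proof is an explicit integral. A
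union bound then controls the covariances, the scores and the interaction
above.

\item \textbf{One contraction argument.}
Each update is, up to a small loss, a step $x\mapsto x-\eta J^*D$, where $D$
is the gradient and $J$ is a linear map such that $Jx$ is close to the error
of the block (Lemma~\ref{lem:form}). Completing one square treats all three
blocks. The curvature of the low-rank manifold and the departures excluded
by the frequency cap enter through the same remainder.

\item \textbf{A direct recursion for the true errors.}
No surrogate recursion is needed, and sorting replaces the integrality of
the $b$-matching polytope. The resulting bounds are slightly sharper than
the original ones (Remark~\ref{rem:compare}).
\end{enumerate}

\subsection{Related work}

\paragraph*{The original analysis}
The model, the algorithm and the theorem are due to \citet{fan2026}, whose
proof is the only earlier one we know. We use none of their lemmas, but we
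keep several of their ideas: the exchange and counting argument for
thresholding, the truncation of the personalized coefficients, the centering
of covariances at their mean, the use of clientwise sparse eigenvalues in
the interaction bound, and the weights in the final induction.
Table~\ref{tab:compare} compares the two proofs.

\paragraph*{Nonconvex structured estimation}
Scaled gradient descent, its error metric and the first-order condition for
optimal alignment come from \citet{tong2021}; we reprove the few facts we
need. That hard thresholding at an inflated sparsity level loses little is
due to \citet{jain2014}; see also \citet{shen2018}. Projected gradient
methods are analyzed through bilinear forms on cones by \citet{oymak2018},
and by \citet{asiaee2018} for shared and individual parameters. The pairing
of incoherence with row and column sparsity goes back to
\citet{chandrasekaran2011}. Cutting a sorted vector into blocks is the
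device of \citet{candes2006}, and covering low-rank matrices through their
factors follows \citet{candes2011}.

\paragraph*{Self-normalized inequalities}
For a square-integrable martingale $M_n$, \citet[Lemma~B.1]{bercu2008} show
that
$\E\exp\{\lambda M_n-\lambda^2([M]_n+\langle M\rangle_n)/2\}\le1$.
Our Lemma~\ref{lem:gauss} has the same shape, with an observed and an
expected term in the normalizer. It assumes joint Gaussianity in place of a
martingale structure.

\begin{table}[ht]
\caption{The two proofs. Numbers in the middle column refer to
\citet{fan2026}.}
\label{tab:compare}
\centering\small
\begin{tabular}{@{}p{0.16\linewidth}p{0.49\linewidth}p{0.28\linewidth}@{}}
\toprule
Part & Original proof & This paper\\
\midrule
Concentration & Six lemmas (E.1, E.3, E.4, E.6--E.8), using Hanson--Wright,
martingales, decoupling, Sudakov--Fernique and Gaussian concentration
& One Gaussian integral and a union bound\\ \addlinespace
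Contraction & Three analyses (D.2--D.4), with four lemmas quoted from
\citet{tong2021} & One calculation\\ \addlinespace
Thresholding & Two lemmas (F.5, F.6) & One lemma\\ \addlinespace
Approximation & Surrogate recursion and conversion (D.5), and polytope
integrality (F.9) & Sorting\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and outline}

Client $i$ has $T_i$ transitions. Put $T=\sum_iT_i$, $w_i=T_i/T$ and
$w_{\max}=\max_iw_i$, and let $p\ge2$. The space $\mathbb H$ of tuples
$H=(H_1,\dots,H_N)$ of $p\times p$ matrices carries the inner product
$\ip H{H'}=\sum_iw_i\tr(H_i^\top H_i')$ and its norm $\|\cdot\|$. We
identify a single matrix with the constant tuple, so that its norm is the
Frobenius norm. The \emph{frequency} of $H$ is
$\max_{j,k}\#\{i:(H_i)_{jk}\ne0\}$. We write $\cP_\Omega$ for restriction to
a set $\Omega$ of entries, $\|\cdot\|_{2,\infty}$ for the largest row norm,
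and $\rho$ for the spectral radius. Vectors are compared entry by entry. The
letter $C$ denotes absolute constants, and the indices $a,b$ range over the
blocks $\{\LR,\rS,\rP\}$.

Section~\ref{sec:model} recalls the model and algorithm, and
Section~\ref{sec:theory} states the theorem. Appendix~\ref{app:main} proves
it from the lemmas in Appendices~\ref{app:stoch} and~\ref{app:det}.

\section{Model and Federated Estimation}
\label{sec:model}

\subsection{The model}

The observations satisfy
\[
 y_{i,t}=A_{i,*}y_{i,t-1}+\epsilon_{i,t},\qquad
 A_{i,*}=B_*+S_{0,*}+S_{i,*},\qquad t=1,\dots,T_i.
\]
Here $B_*=U_*\Sigma_*V_*^\top$ is a compact singular value decomposition of
rank $r\ge1$, with smallest singular value $\sigma_r$. Set
$L_*=U_*\Sigma_*^{1/2}$, $R_*=V_*\Sigma_*^{1/2}$,
$S_*=(S_{1,*},\dots,S_{N,*})$, $s_{i,*}=|\supp S_{i,*}|$ for $0\le i\le N$,
and $\bar s_w=\sum_{i\ge1}w_is_{i,*}$. Let $\mathcal C(s,\gamma)$ be the
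family of sets of at most $s$ matrix entries, with at most $\gamma p$ in any
row or column.

\begin{assumption}[Sampling]\label{as:sampling}
Each $\rho(A_{i,*})<1$ and each series is the stationary solution. The
innovations $\epsilon_{i,t}\sim N(0,\Sigma_{\epsilon,i})$ are independent
over $i$ and $t$. The covariances $\Gamma_i=\Cov(y_{i,t})$ satisfy
$0\prec\Gamma_i\preceq\phi_{\max}I$.
\end{assumption}

\begin{assumption}[Shared structure]\label{as:shared}
With $\Gamma_w=\sum_iw_i\Gamma_i$,
\[
 \|U_*\|_{2,\infty}\le\sqrt{\mu r/p},\qquad
 \|\Gamma_wV_*\|_{2,\infty}\le\widetilde\phi_w\sqrt{\mu r/p},\qquad
 \supp S_{0,*}\in\mathcal C(s_{0,*},\gamma_*).
\]
\end{assumption}

\begin{assumption}[Diversity]\label{as:div}
For some $q\in[0,1]$ and all $j,k$, we have
$\sum_{i\ge1}|(S_{i,*})_{jk}|^q\le m_{q,*}$, where
$|x|^0=\mathbf 1\{x\ne0\}$.
\end{assumption}

\subsection{The algorithm}

Fix integer sparsity levels $s_0,s_1,\dots,s_N$, a fraction $\gamma$, and an
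integer cap $1\le m<N/2$. An iterate $(L,R,S_0,S)$, with
$L,R\in\mathbb R^{p\times r}$ and $S=(S_1,\dots,S_N)$, is \emph{feasible} if
$\supp S_0\in\mathcal C(s_0,\gamma)$, each $|\supp S_i|\le s_i$, and $S$ has
frequency at most $m$. One round computes
\[
 D_i=\frac1{T_i}\sum_{t=1}^{T_i}
 \{(LR^\top+S_0+S_i)y_{i,t-1}-y_{i,t}\}y_{i,t-1}^\top,\qquad
 D=(D_i)_i,\qquad \bar D=\sum_iw_iD_i,
\]
and then sets
\begin{align*}
 L^+&=L-\eta_\LR\bar DR(R^\top R)^{-1},&
 S_0^+&=\mathcal G(S_0-\eta_\rS\bar D),\\
 R^+&=R-\eta_\LR\bar D^\top L(L^\top L)^{-1},&
 S^+&=\operatorname{FCT}(S-\eta_\rP D).
\end{align*}
The greedy rule $\mathcal G$ visits the entries from largest to smallest in
magnitude, keeping each one whose addition leaves the kept set in
$\mathcal C(s_0,\gamma)$. Frequency-capped thresholding, $\operatorname{FCT}$,
maps $y\in\mathbb H$ to a restriction $\cP_\Omega y$ of largest norm, among
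sets $\Omega$ with at most $s_i$ entries at client $i$ and at most $m$ at
each coordinate. Ties are broken arbitrarily. Both rules preserve
feasibility.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Sampling scales, curvature, and errors}

Let $\tau^2=\max_i\|\Sigma_{\epsilon,i}\|_\op$. Let $M$ bound, for every $i$,
the operator norm of the covariance of the stacked vector
$(y_{i,0},\dots,y_{i,T_i-1})$. Any such bound will do; \citet{fan2026} use
the spectral bound of \citet{basu2015}. Define
$s_i^\dagger=\min\{2s_i+s_{i,*},p^2\}$ for $0\le i\le N$,
$\gamma^\dagger=\min\{2\gamma+\gamma_*,1\}$, and
\[
 d_\LR=pr,\qquad d_\rS=s_0^\dagger\log p,\qquad
 d_\rP=\sum_{i\ge1}s_i^\dagger\log p.
\]
Let $\cX_\rS$ consist of the matrices with support in
$\mathcal C(s_0^\dagger,\gamma^\dagger)$, and $\cX_\rP$ of the tuples with
$|\supp H_i|\le s_i^\dagger$ for all $i$.

Write $H\Gamma=(H_i\Gamma_i)_i$, $\ip H{H'}_\Gamma=\ip{H\Gamma}{H'}$ and
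$\|H\|_\Gamma^2=\ip HH_\Gamma$. Let $\alpha_\LR$ and $\beta_\LR$ be the
extreme eigenvalues of $\Gamma_w$. Take any numbers
$\alpha_\LR\le\alpha_\rS\le\beta_\rS\le\beta_\LR$ and
$0<\alpha_\rP\le\beta_\rP\le\phi_{\max}$ such that, for $a=\rS,\rP$,
\begin{equation}\label{eq:curv}
 \alpha_a\|H\|^2\le\|H\|_\Gamma^2\le\beta_a\|H\|^2,\qquad H\in\cX_a.
\end{equation}
For $a=\LR$ these inequalities hold for all single matrices. Put
$\kappa_a=\beta_a/\alpha_a$, $\kappa_{\max}=\max_a\kappa_a$ and
$\alpha_{\min}=\min_a\alpha_a$.

The errors of an iterate are $e_\rS=\|S_0-S_{0,*}\|^2$,
$e_\rP=\|S-S_*\|^2$ and
\begin{equation}\label{eq:metric}
 e_\LR=\inf_{Q\in\mathrm{GL}(r)}
 \bigl\{\|(LQ-L_*)\Sigma_*^{1/2}\|_\F^2
 +\|(RQ^{-\top}-R_*)\Sigma_*^{1/2}\|_\F^2\bigr\}.
\end{equation}
At round $l$ they form the vector $e^{(l)}$. Set $\ell_a=\beta_a/\beta_\LR$
and $V^{(l)}=\ell^\top e^{(l)}$.

\subsection{Interaction and approximation scales}

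For a constant $0<\varepsilon_0<10^{-4}$, define the local radius
$\varepsilon<1/100$ by
$\varepsilon^2=\varepsilon_0\alpha_\LR\alpha_\rS/\beta_\LR^2$. Let
$P_*=U_*U_*^\top$ and $P_*'=V_*V_*^\top$. The class $\cX_\LR$ consists of the
matrices $X$ such that
\[
 (I-P)X(I-P')=0\quad\text{and}\quad
 \|P-P_*\|_\op\vee\|P'-P_*'\|_\op\le2\varepsilon
\]
for some orthogonal projections $P,P'$ of rank $r$. Equivalently,
$X=K_L\widetilde V^\top+\widetilde UK_R^\top$ for orthonormal bases
$\widetilde U,\widetilde V$ of their ranges. In particular $X$ has rank at
most $2r$.

With $\bar\Gamma=N^{-1}\sum_i\Gamma_i$, define for $a=\LR,\rS$
\[
 \Lambda_a=\frac1{\sqrt m}\sup
 \Bigl|\sum_i\tr\{H_i^\top X(\Gamma_i-\bar\Gamma)\}\Bigr|.
\]
The supremum is over $X\in\cX_a$ with $\|X\|_\F\le1$, and over $H\in\cX_\rP$
of frequency at most $m$ with $\sum_i\|H_i\|_\F^2\le1$. The interaction
coefficients $L_{a,b}=L_{b,a}$ are
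\begin{align*}
 L_{\LR,\rS}&=\gamma^\dagger\mu r(\widetilde\phi_w^2+\beta_\LR^2)
 +\frac{\varepsilon^2\beta_\LR^2}{(1-\varepsilon)^2}
 +\frac{M\phi_{\max}p}{T},\\
 L_{a,\rP}&=mw_{\max}(\phi_{\max}^2+\Lambda_a^2)
 +\frac{M^2(d_a+d_\rP)}{T},\qquad a=\LR,\rS,
\end{align*}
and we put $L_{\rP,\rP}=\phi_{\max}^2$. For a constant $K$, the approximation
envelope is
\[
 \cA=\bar s_w\bigl(K\kappa_\rP^2m_{q,*}/m\bigr)^{2/q}\quad\text{if }q>0,
 \qquad \cA=0\quad\text{if }q=0.
\]

\subsection{Joint error contraction}

\begin{theorem}[Joint contraction]\label{thm:main}
Fix $c_1\in(0,1/4]$ and $400/c_1^2\le K\le K'$, and put $c_0=c_1/16$. There
is a constant $C_0$, depending only on $c_1$, with the following property.
Let $\varepsilon_0$ be small enough in terms of $c_1$, and let $c_2>0$ be
small enough in terms of $c_1,K',\varepsilon_0$. Suppose that
Assumptions~\ref{as:sampling}--\ref{as:div} and the following conditions hold.
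\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Tuning.} We have $\eta_a=c_1/\beta_a$,
$s_0\ge K\kappa_\rS^2s_{0,*}$,
$K\kappa_\rS^2\gamma_*\le\gamma\le K'\kappa_\rS^2\gamma_*$, and
$s_i\ge K\kappa_\rP^2s_{i,*}$ for $i\ge1$. If $q=0$, then
$m\ge K\kappa_\rP^2m_{0,*}$.

\item \textbf{Compatibility.} For $a=\LR,\rS$,
\[
 \kappa_\rS^2\gamma_*\mu r(\widetilde\phi_w^2+\beta_\LR^2)
 \le c_2\alpha_\LR\alpha_\rS,\qquad
 mw_{\max}(\phi_{\max}^2+\Lambda_a^2)\le c_2\alpha_a\alpha_\rP.
\]

\item \textbf{Sample sizes.} With
$\Xi=\max\{M\phi_{\max}/\alpha_{\min}^2,\ M^2/(\alpha_\LR\alpha_\rP)\}$,
\[
 c_2T\ge\Xi(d_\LR+d_\rS),\qquad
 c_2T_i\ge\Xi\{s_i^\dagger\log p+\log(pN)\}\quad\text{for all }i\ge1.
\]

\item \textbf{Signal strength and working cap.}
\[
 \max\Bigl\{\frac{\tau^2\phi_{\max}}T\sum_a\frac{d_a}{\alpha_a},\
 \frac{\phi_{\max}^2\cA}{\alpha_\rP}\Bigr\}
 \le c_2\frac{\alpha_\LR\alpha_\rS\sigma_r^2}{\kappa_{\max}\beta_\LR}.
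\]

\item \textbf{Initialization.} The initial iterate is feasible and
$V^{(0)}\le\varepsilon^2\sigma_r^2$.
\end{enumerate}
Then, with probability at least $1-1/p$, for all $l\ge0$,
\begin{equation}\label{eq:rec}
 e^{(l+1)}\le\Theta e^{(l)}+f,
\end{equation}
where
\[
 \Theta_{aa}=1-\frac{c_0}{\kappa_a},\qquad
 \Theta_{ab}=\frac{C_0L_{a,b}}{\alpha_a\beta_a}\ \ (a\ne b),\qquad
 f_a=\frac{C_0}{\alpha_a\beta_a}
 \Bigl(\frac{\tau^2\phi_{\max}d_a}T+L_{a,\rP}\cA\Bigr).
\]
Moreover, $\rho(\Theta)\le1-\varrho$ with $\varrho=c_0/(2\kappa_{\max})$, and
on the same event
\begin{equation}\label{eq:closed}
 e^{(l)}\le\Theta^le^{(0)}+(I-\Theta)^{-1}f,\qquad
 V^{(l)}\le(1-\varrho)^lV^{(0)}+\varrho^{-1}\ell^\top f.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~\ref{thm:main} contains Theorem~C.2 of \citet{fan2026}, of which
their Theorem~1 is the abbreviated form. Their assumptions include ours.
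Their curvature coefficients are extremes over larger support classes, so
they satisfy \eqref{eq:curv}, and their multiplier $\Xi_1$ is at least $\Xi$.
The radius $\varepsilon$ and the matrix $\Theta$ are the same. Their signal
condition, cap condition and forcing vector result from (iv) and $f$ by the
substitutions
\[
 d_\rP\mapsto d_\rP+N\log N,\qquad \cA\mapsto\kappa_{\max}\cA,
\]
with the $L_{a,b}$ unchanged. Both substitutions strengthen the hypothesis
and weaken the conclusion. Their failure probability is
$Ce^{-cp}+Cp^{-c}+2/(pN)$ with unspecified constants. Ours is $1/p$, and any
fixed power of $1/p$ follows by enlarging the number $19$ in the proof of
Lemma~\ref{lem:event}.
\end{remark}

\section{Conclusion and Discussion}

Joint contraction of \textsc{PerFeCT-VAR} rests on a Gaussian integral, a
counting argument and one completed square. The time-series structure enters
only through joint Gaussianity, the bounds $M$ and $\tau^2$, and the fact
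that each innovation is uncorrelated with its regressor. Gaussianity is
essential to our proof of Lemma~\ref{lem:gauss}, so other innovations would
need a substitute for that lemma. As in the original theorem, a good
starting point is a hypothesis. We do not revisit the separate
initialization theorem of \citet{fan2026}.

\section*{Statement on AI Use}
This paper, including its proofs, was written by an AI system.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Main Result}
\label{app:main}

\subsection{Setup and proof outline}

\paragraph*{Head and tails}
At each coordinate, list the nonzero entries of $S_*$ by decreasing
magnitude. The \emph{head} is the set of entries whose position in their list
is at most $m/(K\kappa_\rP^2)$. A \emph{tail} is the restriction of $S_*$ to
any set disjoint from the head. If $q=0$, all tails vanish by (i). If $q>0$,
Assumption~\ref{as:div} shows that
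\begin{equation}\label{eq:weak}
 \text{an entry in position $n$ has magnitude at most }(m_{q,*}/n)^{1/q}.
\end{equation}
In both cases every tail $Z$ lies in $\cX_\rP$ and satisfies
$\|Z\|^2\le\cA$.

\paragraph*{The gradient}
For $H\in\mathbb H$, define vectors in $\mathbb R^{pT}$ and a centered
bilinear form by
\[
 Y_H=T^{-1/2}(H_iy_{i,t-1})_{i,t},\qquad
 \xi=T^{-1/2}(\epsilon_{i,t})_{i,t},\qquad
 \dev(H,H')=\ip{Y_H}{Y_{H'}}-\ip H{H'}_\Gamma.
\]
Fix an iterate, and put $\Delta_\LR=LR^\top-B_*$, $\Delta_\rS=S_0-S_{0,*}$
and $\Delta_\rP=S-S_*$. Substituting the model into the definition of $D$
gives
\begin{equation}\label{eq:grad}
 \ip HD=\sum_b\{\ip H{\Delta_b}_\Gamma+\dev(H,\Delta_b)\}-\ip{Y_H}\xi.
\end{equation}

\paragraph*{Outline}
Write $z_a=\sqrt{e_a}$, and $z_a^+$ for its value after one round. Put
$\delta_a=\eta_a\alpha_a=c_1/\kappa_a$, $\cA_\rP=\cA$ and
$\cA_\LR=\cA_\rS=0$. The next lemma is proved in
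Appendices~\ref{app:lr} and~\ref{app:sparse}. Appendix~\ref{app:step} deduces
one step of \eqref{eq:rec}, and Appendix~\ref{app:basin} closes the
induction.

\begin{lemma}[Common form of the updates]\label{lem:form}
Let the iterate be feasible, with $z_\LR\le\varepsilon\sigma_r$. For each
block $a$ we have $\Delta_a\in\cX_a$ and $\|\Delta_a\|\le2z_a$. Moreover,
there are a vector $x$ in a Euclidean space and a linear map $J$ from that
space to $\mathbb H$, with range in $\cX_a$, such that
\begin{gather}
 \|x\|\le z_a,\qquad \|J\|_\op\le2,\qquad \|Jx\|\ge0.9\|x\|,\label{eq:f1}\\
 \|Jx-\Delta_a\|_\Gamma^2\le\alpha_az_a^2/4+\beta_a\cA_a,\label{eq:f2}\\
 z_a^+\le(1+\delta_a/8)\bigl(\|x-\eta_aJ^*D\|+\sqrt{\cA_a}\bigr).\label{eq:f3}
\end{gather}
For $a=\rP$, all tuples in the range of $J$ have frequency at most $3m$, and
$Jx-\Delta_\rP$ is a tail.
\end{lemma}

\subsection{The low-rank update}
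\label{app:lr}

Let $z=z_\LR$. Since $z<\sigma_r$, some $Q$ puts $LQ\Sigma_*^{-1/2}$ and
$RQ^{-\top}\Sigma_*^{-1/2}$ at operator distance less than $1$ from $U_*$ and
$V_*$. Thus $L$ and $R$ have full column rank, and the update is defined. It
also follows that the objective in \eqref{eq:metric} tends to infinity with
$\|Q\|_\op+\|Q^{-1}\|_\op$, so the infimum is attained. The update commutes
with $(L,R)\mapsto(LQ,RQ^{-\top})$, so we may assume that $Q=I$ is optimal.

Put $U=L\Sigma_*^{-1/2}$, $V=R\Sigma_*^{-1/2}$ and
\[
 x=(E,F)=\bigl((U-U_*)\Sigma_*,\ (V-V_*)\Sigma_*\bigr).
\]
Then $\|x\|=z$ in the Frobenius norm on pairs, and
$\|U-U_*\|_\op\vee\|V-V_*\|_\op\le\varepsilon$. The singular values of $U$
and $V$ therefore lie in $[1-\varepsilon,1+\varepsilon]$. Passing to
$\widehat U=U(U^\top U)^{-1}$ inverts the singular values and keeps the
singular vectors. Hence $\|\widehat U\|_\op\le(1-\varepsilon)^{-1}$ and
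$\|\widehat U-U\|_\op\le3\varepsilon$, and likewise for
$\widehat V=V(V^\top V)^{-1}$. Define
\[
 J(E',F')=E'\widehat V^\top+\widehat UF'^\top.
\]
Then $\|J\|_\op\le\sqrt2/(1-\varepsilon)\le3/2$ and
$J^*D=(\bar D\widehat V,\bar D^\top\widehat U)$. The update reads
\[
 \bigl((L^+-L_*)\Sigma_*^{1/2},\ (R^+-R_*)\Sigma_*^{1/2}\bigr)
 =x-\eta_\LR J^*D,
\]
which gives \eqref{eq:f3}.

Let $P,P'$ project onto the column spaces of $U,V$. Orthogonal projections
of equal rank satisfy $\|P-P_*\|_\op=\|(I-P)P_*\|_\op$, and this equals
$\|(I-P)(U_*-U)\|_\op\le\varepsilon$. The same holds for $P'$. The pair
$(P,P')$ shows that the range of $J$ lies in $\cX_\LR$, and the pair
$(P_*,P')$ shows that $\Delta_\LR\in\cX_\LR$.

Differentiate the objective in \eqref{eq:metric} along
$Q=I+t\Sigma_*^{-1/2}G\Sigma_*^{-1/2}$ at $t=0$. Optimality gives
$\tr(E^\top UG)=\tr(F^\top VG^\top)$ for all $G$, that is,
$U^\top E=F^\top V$. So $W=EV^\top+UF^\top$ satisfies
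\[
 \|W\|^2=\|EV^\top\|_\F^2+\|UF^\top\|_\F^2+2\|U^\top E\|_\F^2
 \ge(1-\varepsilon)^2z^2.
\]
Both $Jx$ and $\Delta_\LR$ are close to $W$:
\[
 \|Jx-W\|\le3\sqrt2\,\varepsilon z,\qquad
 \|\Delta_\LR-W\|=\|E\Sigma_*^{-1}F^\top\|_\F
 \le\frac{z^2}{2\sigma_r}\le\frac{\varepsilon z}2.
\]
Consequently $\|Jx\|\ge0.9z$, $\|Jx-\Delta_\LR\|\le5\varepsilon z$ and
$\|\Delta_\LR\|\le2z$. Finally, \eqref{eq:f2} follows from
$25\varepsilon^2\beta_\LR\le25\varepsilon_0\alpha_\LR\le\alpha_\LR/4$.

\subsection{The sparse updates}
\label{app:sparse}

Let $\Omega_\circ$ be $\supp S_{0,*}$ if $a=\rS$, and the head if $a=\rP$.
Let $\Omega$ be the union of $\Omega_\circ$, the current support of the
block, and the set selected in this round. Take $J$ to be the inclusion of
the matrices ($a=\rS$) or tuples ($a=\rP$) supported on $\Omega$, and put
$x=\cP_\Omega\Delta_a$.

Counting entries shows that $\Delta_a$ and the range of $J$ lie in $\cX_a$,
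and that this range has frequency at most $3m$ when $a=\rP$. We have
$\|\Delta_a\|=z_a$, and \eqref{eq:f1} is immediate. The difference
$Jx-\Delta_a$ is zero for $a=\rS$ and is the tail $\cP_{\Omega^c}S_*$ for
$a=\rP$. With \eqref{eq:curv}, this gives \eqref{eq:f2}.

By (i), $\Omega_\circ$ uses at most a fraction $\theta=2/(K\kappa_a^2)$ of
each cap of the thresholding rule. The factor $2$ covers rounding: if
$S_{0,*}\ne0$, then $\gamma p\ge1$ and
$\lfloor\gamma p\rfloor\ge\gamma p/2$. Since $K\ge400/c_1^2$, we have
$\sqrt{3\theta}\le\delta_a/8$. On $\Omega$, the input to the rule differs
from the true parameter by $x-\eta_aJ^*D$. So Lemma~\ref{lem:thresh} gives
\eqref{eq:f3}, and Lemma~\ref{lem:form} is proved.\qed

\subsection{Joint one-step contraction}
\label{app:step}

Work on the event of Lemma~\ref{lem:event}. Its bounds are uniform, so they
apply to directions that depend on the data. Take an iterate as in
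Lemma~\ref{lem:form}, fix a block $a$, and let $x,J$ be as in that lemma.

\paragraph*{Step 1: The population step}
By \eqref{eq:curv}, every $x'$ satisfies
$\ip{Jx'}{\Delta_a}_\Gamma\le2\sqrt{\beta_a}\|x'\|\|\Delta_a\|_\Gamma$. As
$4\eta_a\beta_a\le1$, this gives
$\eta_a\|J^*(\Delta_a\Gamma)\|^2\le\|\Delta_a\|_\Gamma^2$. Completing the
square and using \eqref{eq:curv}, \eqref{eq:f1} and \eqref{eq:f2}, we get
\begin{align*}
 \|x-\eta_aJ^*(\Delta_a\Gamma)\|^2
 &\le\|x\|^2-2\eta_a\ip{Jx}{\Delta_a}_\Gamma+\eta_a\|\Delta_a\|_\Gamma^2\\
 &=\|x\|^2-\eta_a\|Jx\|_\Gamma^2+\eta_a\|Jx-\Delta_a\|_\Gamma^2\\
 &\le(1-0.81\delta_a+\delta_a/4)z_a^2+\cA_a.
\end{align*}
Therefore
\begin{equation}\label{eq:pop}
 \|x-\eta_aJ^*(\Delta_a\Gamma)\|\le(1-\delta_a/4)z_a+\sqrt{\cA_a}.
\end{equation}

\paragraph*{Step 2: The rest of the gradient}
By duality, $\|J^*(D-\Delta_a\Gamma)\|=\ip H{D-\Delta_a\Gamma}$ for some $H$
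in the range of $J$ with $\|H\|\le2$. By \eqref{eq:grad}, this equals
\[
 \dev(H,\Delta_a)+\sum_{b\ne a}\dev(H,\Delta_b)-\ip{Y_H}\xi
 +\sum_{b\ne a}\ip H{\Delta_b}_\Gamma.
\]
Lemma~\ref{lem:event} bounds the first three terms. Lemma~\ref{lem:inter}
bounds the last sum; for $b=\rP$, we use Lemma~\ref{lem:form} to write
$\Delta_\rP$ as an element of $\cX_\rP$ with frequency at most $3m$ and norm
at most $2z_\rP$, minus a tail. Since $\|\Delta_b\|\le2z_b$, we obtain
\begin{equation}\label{eq:rest}
 \|J^*(D-\Delta_a\Gamma)\|\le\frac{\alpha_az_a}{16}+Cg_a,\qquad
 g_a^2:=\sum_{b\ne a}L_{a,b}e_b+\frac{\tau^2\phi_{\max}d_a}T+L_{a,\rP}\cA.
\end{equation}

\paragraph*{Step 3: Combining the bounds}
We have $\eta_a\le1/\beta_a$. Also $\sqrt{\cA_a}\le g_a/\beta_a$, because
$L_{\rP,\rP}\ge\beta_\rP^2$. Inserting \eqref{eq:pop} and \eqref{eq:rest}
into \eqref{eq:f3} gives
\[
 z_a^+\le(1+\delta_a/8)(1-3\delta_a/16)z_a+Cg_a/\beta_a
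 \le(1-\delta_a/16)z_a+Cg_a/\beta_a.
\]
By convexity, $\{(1-t)z+u\}^2\le(1-t)z^2+u^2/t$ for $0<t<1$. Taking
$t=\delta_a/16=c_0/\kappa_a$ yields
\[
 (z_a^+)^2\le\Bigl(1-\frac{c_0}{\kappa_a}\Bigr)e_a
 +\frac{C^2}{c_0}\,\frac{g_a^2}{\alpha_a\beta_a}.
\]
This is row $a$ of \eqref{eq:rec}, with $C_0=C^2/c_0\ge1$.

\subsection{Remaining in the local basin}
\label{app:basin}

Summing (iii) over the clients gives $c_2T\ge\Xi d_\rP$, and (i) gives
$\gamma^\dagger\le3K'\kappa_\rS^2\gamma_*$. Bound each term of $L_{a,b}$ by
(ii), (iii) or the definition of $\varepsilon$. For small $\varepsilon_0$ and
$c_2$, this shows that
\begin{equation}\label{eq:small}
 L_{a,b}\le C(K'c_2+\varepsilon_0)\alpha_a\alpha_b
 \le\frac{c_0}{4C_0}\alpha_a\alpha_b,\qquad a\ne b.
\end{equation}
Hence, for each $b$,
\[
 \sum_a\beta_a\Theta_{ab}\le\beta_b-c_0\alpha_b+c_0\alpha_b/2
 \le(1-\varrho)\beta_b.
\]
That is, $\ell^\top\Theta\le(1-\varrho)\ell^\top$. The nonnegative matrix
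$\Theta$ thus has norm at most $1-\varrho$ for the $\ell$-weighted $1$-norm,
and so $\rho(\Theta)\le1-\varrho$.

By \eqref{eq:small}, $L_{a,\rP}/\alpha_a\le\phi_{\max}^2/\alpha_\rP$ for
every $a$. So (iv) gives
\[
 \ell^\top f\le
 \frac{4C_0c_2\alpha_\LR\alpha_\rS\sigma_r^2}{\kappa_{\max}\beta_\LR^2}
 \le\varrho\,\varepsilon^2\sigma_r^2
 \qquad\text{once }c_2\le\frac{c_0\varepsilon_0}{8C_0}.
\]
Suppose $V^{(l)}\le\varepsilon^2\sigma_r^2$. Then
$z_\LR\le\varepsilon\sigma_r$, so \eqref{eq:rec} holds at round $l$, and
\[
 V^{(l+1)}\le(1-\varrho)V^{(l)}+\ell^\top f\le\varepsilon^2\sigma_r^2.
\]
By (v) and induction, both recursions hold for every $l$. Iterating them
gives \eqref{eq:closed}, and Theorem~\ref{thm:main} is proved.\qed

\section{Auxiliary Stochastic Results}
\label{app:stoch}

\subsection{A self-normalized Gaussian inequality}

\begin{lemma}[Self-normalized inner products]\label{lem:gauss}
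Let $u,v$ be centered, jointly Gaussian vectors of the same dimension, with
$\Cov(v)\preceq\zeta I$. For every real $\lambda$,
\[
 \E\exp\bigl\{\lambda(\ip uv-\E\ip uv)
 -\lambda^2\zeta(\|u\|^2+\E\|u\|^2)\bigr\}\le1.
\]
\end{lemma}

\begin{proof}
Write $u=Ag$ and $v=Bg$ with $g\sim N(0,I_n)$, and put $G=\lambda B^\top A$.
Then $\lambda\ip uv=\ip g{Gg}$ and $\|Gg\|^2\le\lambda^2\zeta\|u\|^2$. Taking
expectations gives $\lambda\E\ip uv=\tr G$ and
$\|G\|_\F^2\le\lambda^2\zeta\E\|u\|^2$. So it suffices to prove
\begin{equation}\label{eq:mgf}
 \log\E\exp\{\ip g{Gg}-\|Gg\|^2\}\le\tr G+\|G\|_\F^2.
\end{equation}
Let $W=I-2G$ have singular values $t_1,\dots,t_n$. The exponent in
\eqref{eq:mgf} equals $(\|g\|^2-\|Wg\|^2)/4$. By rotation invariance and the
formula $\E e^{sg_1^2}=(1-2s)^{-1/2}$ for $s<1/2$, the left side of
\eqref{eq:mgf} is
\[
 -\frac12\sum_j\psi(t_j),\qquad \psi(t)=\log\frac{1+t^2}2.
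\]
Now $\psi(1)=0$, $\psi'(1)=1$ and $\psi''(t)=2(1-t^2)/(1+t^2)^2\ge-1$. Hence
$\psi(t)\ge(t-1)-(t-1)^2/2=2t-t^2/2-3/2$. Since $\sum_jt_j\ge\tr W$,
\[
 \sum_j\psi(t_j)\ge2\tr W-\tfrac12\|W\|_\F^2-\tfrac32n
 =-2\tr G-2\|G\|_\F^2.\qedhere
\]
\end{proof}

\subsection{Covariance and score bounds}

\begin{lemma}[The concentration event]\label{lem:event}
Under Assumption~\ref{as:sampling} and condition \textup{(iii)}, the
following holds with probability at least $1-1/p$. For all blocks $a,b$ and
all $H\in\cX_a$, $H'\in\cX_b$ of norm at most $1$,
\[
 |\dev(H,H')|\le
 \begin{cases}\alpha_{\min}/64,&a=b,\\ C\sqrt{L_{a,b}},&a\ne b,\end{cases}
 \qquad
 |\ip{Y_H}\xi|\le C\sqrt{\frac{\tau^2\phi_{\max}d_a}T}.
\]
\end{lemma}

\begin{proof}
Put $\phi=\min\{M,\phi_{\max}\}$. This bounds every $\|\Gamma_i\|_\op$, and
so $\alpha_{\min}\le\phi$. The vectors $Y_H$ and $\xi$ are centered and
jointly Gaussian, and $\dev(H,H')$ and $\ip{Y_H}\xi$ have mean zero. Since
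the clients are independent,
\[
 \E\|Y_H\|^2\le\phi\|H\|^2,\qquad
 \Cov(Y_H)\preceq\frac MT\max_i\|H_i\|_\F^2\,I,\qquad
 \Cov(\xi)\preceq\frac{\tau^2}TI.
\]

\emph{Step 1: Nets.}
Say that a subset $\cB$ of the unit ball of $\mathbb H$ has \emph{size} $d$
if some $\mathcal N\subseteq\cB$ with at most $e^{7d}$ points satisfies
$\sup_\cB|\varphi|\le4\max_{\mathcal N}|\varphi|$ for all linear functionals
$\varphi$. By the usual volume bound, the unit ball of any $n$-dimensional
normed space has a $1/2$-net of at most $5^n$ points. Such a net satisfies
the last inequality with factor $2$.

Let $\cB_\rP$ be the unit ball of $\cX_\rP$, and $\cB_\rS$ that of the
matrices with at most $s_0^\dagger$ nonzero entries. A union over supports
shows that they have sizes $d_\rP$ and $d_\rS$, since $5p^2\le p^7$. Let
$\cB_\LR$ be the unit ball of the matrices of rank at most $2r$. It consists
of the products $XX'^\top$ with $X,X'\in\mathbb R^{p\times2r}$,
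$\|X\|_\op\le1$ and $\|X'\|_\F\le1$. One net for each factor gives
$5^{4pr}\le e^{7pr}$ products and the factor $4$, so $\cB_\LR$ has size
$d_\LR$.

\emph{Step 2: A uniform bound.}
Let $\cB,\cB'$ have size $d>0$. Let $\mathcal V$ be either $\{\xi\}$ or
$\{Y_{H'}:H'\in\cB'\}$, and suppose $\Cov(v)\preceq\zeta I$ for all
$v\in\mathcal V$. Apply Lemma~\ref{lem:gauss} with
$\lambda=\pm\sqrt{d/(\zeta\phi)}$, followed by Markov's inequality. For fixed
$H\in\cB$ and $v\in\mathcal V$, with probability at least $1-2e^{-19d}$,
\[
 |\ip{Y_H}v-\E\ip{Y_H}v|\le\sqrt{\zeta d/\phi}\,(\|Y_H\|^2+20\phi).
\]
Take a union bound over at most $e^{14d}$ pairs of net points, and use
linearity in each argument. With probability at least $1-2e^{-5d}$,
\begin{equation}\label{eq:unif}
 \sup_{H\in\cB,\,v\in\mathcal V}|\ip{Y_H}v-\E\ip{Y_H}v|
 \le C\sqrt{\zeta d/\phi}\,\Bigl(\phi+\sup_{H\in\cB}\|Y_H\|^2\Bigr).
\end{equation}

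\emph{Step 3: Shared pairs and personalized pairs.}
Take $\cB'=\cB$, and let $h$ be the supremum of $|\dev|$ on $\cB\times\cB$.
Then \eqref{eq:unif} gives $h\le C\sqrt{\zeta d/\phi}\,(2\phi+h)$. If
$\zeta d\le c_2\alpha_{\min}^2/\phi$ with $c_2$ small, we can solve for $h$:
\[
 h\le C\sqrt{\zeta d\phi}\le\alpha_{\min}/64.
\]
By (iii), this applies in each of the following cases.
\begin{itemize}
\item Let $\cB$ be the unit ball of the single matrices that vanish outside
the first row, with $d=p$ and $\zeta=M/T$. The form $\dev$ is a sum over rows
and is the same on each row. By Cauchy--Schwarz, all single matrices $H,H'$
of norm at most $1$ satisfy
$|\dev(H,H')|\le C\sqrt{M\phi p/T}\le\alpha_{\min}/64$. This settles
$a,b\in\{\LR,\rS\}$.
\item For each $i$, let $\cB$ consist of the elements of $\cB_\rP$ that
vanish outside client $i$, with $d=s_i^\dagger\log p+\log(pN)$ and
$\zeta=M/(w_iT)=M/T_i$. The form $\dev$ is a sum over clients, so
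Cauchy--Schwarz settles $a=b=\rP$.
\end{itemize}
In particular, $\|Y_H\|^2\le2\phi$ on every $\cB_a$.

\emph{Step 4: Mixed pairs and scores.}
For $\cB=\cB_a$, the right side of \eqref{eq:unif} is now at most
$C\sqrt{\zeta d\phi}$. For $a=\LR,\rS$, take $\cB=\cB_\rP$, $\cB'=\cB_a$ and
$d=d_a+d_\rP$. Only the shared argument determines $\zeta$, so we may take
$\zeta=M/T$. The resulting bound is
$C\sqrt{M\phi(d_a+d_\rP)/T}\le C\sqrt{L_{a,\rP}}$. For the scores, take
$\cB=\cB_a$, $\mathcal V=\{\xi\}$, $d=d_a$ and $\zeta=\tau^2/T$.

Any case with $d=0$ is trivial, and otherwise $d\ge\log p$. The $N$
clientwise events fail with total probability at most $2N(pN)^{-5}$, and
there are six other events. So the failure probability is at most
$14p^{-5}\le1/p$.
\end{proof}

\section{Auxiliary Deterministic Results}
\label{app:det}

\subsection{Thresholding under caps}

Both rules keep at most $n_G$ entries from each of several \emph{groups} $G$.
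For $\mathcal G$, the groups are the whole matrix (cap $s_0$) and its rows
and columns (cap $\lfloor\gamma p\rfloor$). For $\operatorname{FCT}$, they
are the clients (cap $s_i$) and the coordinates (cap $m$). Each entry lies
in at most three groups.

\begin{lemma}[Stability of both rules]\label{lem:thresh}
Let either rule select the set $\widehat\Omega$ on input $y$. Suppose
$|\Omega_\circ\cap G|\le\theta n_G$ for all groups $G$, where
$0\le\theta\le1$. Then, for every $y_*$ and every
$\Omega\supseteq\widehat\Omega\cup\Omega_\circ$,
\[
 \|\cP_{\widehat\Omega}y-y_*\|\le(1+\sqrt{3\theta})
 \bigl(\|\cP_\Omega(y-y_*)\|+\|\cP_{\Omega_\circ^c}y_*\|\bigr).
\]
\end{lemma}

\begin{proof}
We may take $\Omega=\widehat\Omega\cup\Omega_\circ$. Let
$\mathcal M=\Omega_\circ\setminus\widehat\Omega$ and
$\mathcal F=\widehat\Omega\setminus\Omega_\circ$. Call
$\|\cP_{\{e\}}y\|^2$ the energy of the entry $e$, and call $G$ full if
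$|\widehat\Omega\cap G|=n_G>0$. Let $\pi_G$ be the least energy in
$\widehat\Omega\cap G$ if $G$ is full, and $0$ otherwise.

We claim that each $e\in\mathcal M$ has energy at most $\sum_{G\ni e}\pi_G$.
All groups containing $e$ have positive caps, since $e\in\Omega_\circ$. The
greedy rule rejects $e$ only when one of these groups is already full of
entries at least as large. For $\operatorname{FCT}$, add $e$ to
$\widehat\Omega$ and delete a least energetic selected entry from each full
group containing $e$. The new set respects the caps, so its total energy is
no larger. This proves the claim.

If $G$ is full and $n=|\Omega_\circ\cap\widehat\Omega\cap G|$, then
$|\mathcal M\cap G|\le\theta n_G-n\le\theta(n_G-n)=\theta|\mathcal F\cap G|$.
Hence
\[
 \|\cP_{\mathcal M}y\|^2\le\sum_G\pi_G|\mathcal M\cap G|
 \le\theta\sum_G\pi_G|\mathcal F\cap G|
 \le3\theta\|\cP_{\mathcal F}y\|^2.
\]
To finish, use
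$\cP_{\widehat\Omega}y-y_*=\cP_\Omega(y-y_*)-\cP_{\Omega^c}y_*-\cP_{\mathcal M}y$
together with
$\|\cP_{\mathcal F}y\|\le\|\cP_\Omega(y-y_*)\|+\|\cP_{\Omega_\circ^c}y_*\|$.
\end{proof}

\subsection{Population interactions}

\begin{lemma}[Interactions between blocks]\label{lem:inter}
Let $a\in\{\LR,\rS\}$, and let $X\in\cX_a$ have $\|X\|\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $a=\LR$ and $H\in\cX_\rS$, then
$|\ip XH_\Gamma|\le C\sqrt{L_{\LR,\rS}}\,\|H\|$.
\item If $H\in\cX_\rP$ has frequency at most $3m$, then
$|\ip XH_\Gamma|\le C\sqrt{L_{a,\rP}}\,\|H\|$.
\item If $Z$ is a tail, then $|\ip XZ_\Gamma|\le C\sqrt{L_{a,\rP}\cA}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $X=XP_*'+P_*X(I-P_*')+X^\perp$, where
$X^\perp=(I-P_*)X(I-P_*')$. Replacing $P_*,P_*'$ in $X^\perp$ by the
projections $P,P'$ from the definition of $\cX_\LR$ gives zero, so
$\|X^\perp\|\le4\varepsilon$. Since $\ip XH_\Gamma=\tr(X\Gamma_wH^\top)$,
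\[
 |\ip XH_\Gamma|\le\|H\Gamma_wV_*\|_\F+\beta_\LR\|H^\top U_*\|_\F
 +4\varepsilon\beta_\LR\|H\|.
\]
Each row of $H$ has at most $\gamma^\dagger p$ nonzero entries. So, for any
matrix $W$ with $p$ rows,
\[
 \|HW\|_\F^2\le\|W\|_{2,\infty}^2\sum_j\Bigl(\sum_k|H_{jk}|\Bigr)^2
 \le\gamma^\dagger p\,\|W\|_{2,\infty}^2\|H\|^2.
\]
The same holds for $H^\top$, and Assumption~\ref{as:shared} gives (a).

(b) Splitting $H$ into three pieces with disjoint supports, we may assume
that its frequency is at most $m$. Put $H_i'=w_iH_i$, so that
$\sum_i\|H_i'\|_\F^2\le w_{\max}\|H\|^2$. Cauchy--Schwarz at each coordinate
gives $\|\sum_iH_i'\|_\F^2\le mw_{\max}\|H\|^2$. Hence
\[
 |\ip XH_\Gamma|
 \le\Bigl|\sum_i\tr(H_i'^\top X\bar\Gamma)\Bigr|
 +\Bigl|\sum_i\tr\{H_i'^\top X(\Gamma_i-\bar\Gamma)\}\Bigr|
 \le\sqrt{mw_{\max}}\,(\phi_{\max}+\Lambda_a)\|H\|.
\]

(c) We may assume $q>0$. For $n\ge1$, let $Z^{(n)}$ be the part of $Z$ whose
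positions lie in $((n-1)m,nm]$. It belongs to $\cX_\rP$ and has frequency at
most $m$. Its positions exceed $nm/(K\kappa_\rP^2)$: for $n=1$ because $Z$ is
a tail, and for $n\ge2$ because $n-1\ge n/2$. By \eqref{eq:weak} and $q\le1$,
its entries have magnitude at most $u/n$, where
$u=(K\kappa_\rP^2m_{q,*}/m)^{1/q}$. The numbers
$\omega_n=\sum_iw_i|\supp Z_i^{(n)}|$ sum to at most $\bar s_w$. By
Cauchy--Schwarz,
\[
 \sum_n\|Z^{(n)}\|\le u\sum_n\frac{\sqrt{\omega_n}}n
 \le2u\sqrt{\bar s_w}=2\sqrt\cA.
\]
Applying (b) to each $Z^{(n)}$ and summing gives (c).
\end{proof}

\end{document}
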